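# Gaussian Hidden Markov Models: Quasi-Polynomial and Fixed-Parameter Learning with Arbitrary Means and Covariances

Claude

*Autonomous unpublished manuscript*

## Abstract

Efficient algorithms for learning a Gaussian hidden Markov model require emission parameters that are linearly independent, random or otherwise structured. For general emissions, the available route is to learn the marginal Gaussian mixture first. With $k$ states in dimension $n$, that step costs $n^{\Omega(k)}$ for statistical query algorithms. We show that temporal dependence removes this barrier, for arbitrary Gaussians that are pairwise separated in total variation. For every invertible transition matrix, we learn the model in time polynomial in $n$, with an exponent independent of $k$. If the transition matrix is diagonally dominant, or reversible and well conditioned, and the separation is constant, we learn it in time quasi-polynomial in $n$ and in the inverse of the smallest state probability. Both results extend to exponential families with bounded kurtosis and an unknown base measure. We also prove that the dependence on the separation cannot be polynomial.

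## 1 INTRODUCTION

A hidden Markov model (HMM) with Gaussian emissions is a standard description of a continuous signal that switches between regimes. It is usually fitted by the Baum–Welch algorithm, whose guarantees are local (Yang et al., 2017). Spectral methods give global guarantees when the emission means, or the means of some chosen features, are linearly independent (Anandkumar et al., 2012).

That requirement excludes simple models. Four Gaussians with a common covariance and collinear means have linearly dependent moments up to order two, however far apart they are. The general alternative is to learn the emissions from the marginal distribution of one observation, and to estimate the transitions afterwards (Kontorovich et al., 2013). This inherits the cost of learning a Gaussian mixture, in which the number of components appears in the exponent of the dimension.

When the transition matrix has rank one, the observations are independent and the two problems coincide. What has remained open is whether an *invertible* transition matrix makes the problem easier without further structure on the emissions.

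Here we show that it does. We give an algorithm whose running time is a fixed polynomial in the dimension $n$, multiplied by a factor independent of $n$. A second algorithm applies to persistent or reversible chains. It takes time $\exp(O(\log^4(nk/\varepsilon)))$ to reach accuracy $\varepsilon$ with $k$ states, when separation and conditioning are constant and the other parameters are polynomially bounded. To our knowledge, these are the first fixed-parameter algorithm and the first algorithm subexponential in $k$ that allow arbitrary means and covariances.

The proofs have two ingredients. First, statistics at positive time lags can be extrapolated to lag zero. The result behaves as if the chain were frozen while it emitted several independent observations. Second, the log-ratio of two emission densities is linear in the sufficient statistics. We use this to find tests that distinguish states by a margin independent of the dimension. Applied to the frozen chain, these tests take the place of the missing state labels.

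## 2 BACKGROUND

We review the known bounds for mixtures and for HMMs, together with the techniques that we borrow.

### 2.1 GAUSSIAN MIXTURES AND TRACTABILITY

Mixtures of $k$ arbitrary Gaussians can be learned in polynomial time for fixed $k$, with an exponent that grows with $k$ (Moitra and Valiant, 2010; Bakshi et al., 2022). Diakonikolas et al. (2017) showed that, for $n\ge \mathrm{poly}(k)$, any statistical query algorithm needs either $2^{n^{\Omega(1)}}$ queries or tolerance $n^{-\Omega(k)}$. This holds even for nearly disjoint components. Faster algorithms are known for well-separated components that share a covariance or a mean (Buhai and Steurer, 2023; Anderson et al., 2024).

Mixtures become easier when observations arrive in groups drawn from a single component (Rabani et al., 2014; Vandermeulen and Scott, 2019). We simulate this kind of access. To exploit it, we adapt iterative preconditioning (Kamath et al., 2019), random contraction of moment tensors (Barak et al., 2015), and branching into overlapping subsets (Diakonikolas et al., 2018).

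### 2.2 HIDDEN MARKOV MODELS AND TRACTABILITY

An ergodic HMM with an invertible transition matrix is identifiable if its emissions are linearly independent (Gassiat et al., 2016), or merely distinct (Alexandrovich et al., 2016). Hälvä and Hyvärinen (2020) combine such identifiability with log-ratios between exponential-family states, which cancel an unknown common factor. Lemma 2 below uses the same cancellation, together with a self-concordance estimate of the kind used by Bubeck and Eldan (2015).

Identifiability does not bound the running time. The classical polynomial-time algorithms need a well-conditioned emission matrix (Mossel and Roch, 2006; Hsu et al., 2012). Their overcomplete extensions need random or smoothed emissions (Sharan et al., 2017; Bhaskara et al., 2019). Recent work on Gaussian HMMs studies statistical rates for parameter and state recovery (Pham et al., 2026; Kaddouri and Ndaoud, 2026).

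## 3 LEARNING FROM A FROZEN CHAIN

### 3.1 MODEL DEFINITION

A stationary Markov chain on $k\ge2$ states has transition matrix $A$ and stationary distribution $\pi$. Given the states, the observations are independent, and state $i$ emits from $P_i=P_{\theta_i}$, where

$$dP_\theta(x)\propto \exp\langle\theta,T(x)\rangle\,d\nu(x),\qquad \theta\in\Theta .$$

The set $\Theta\subseteq\mathbb R^N$ is open and convex. The statistic $T$ is known and has a coordinate equal to $1$. The base measure $\nu$ may be unknown. Write $E_i$ for expectation under $P_i$. We assume:

- **(i)** $\pi_i\ge p$ for all $i$. In particular, $k\le1/p$.
- **(ii)** $\mathrm{TV}(P_i,P_j)\ge\Delta$ for all $i\ne j$.
- **(iii)** $E_\theta f^4\le K(E_\theta f^2)^2$ for all $\theta\in\Theta$ and every linear function $f$ of $T$.
- **(iv)** $e^{-b}I\preceq E_iTT^\top\preceq e^{b}I$ for all $i$, where $b\ge1$.

Each algorithm also uses one of the following conditions on the dynamics:

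- **(v)** Either $A_{ii}\ge(1+\sigma)/2$ for all $i$, or $A$ is reversible and all its eigenvalues satisfy $\lambda^2\ge\sigma$. Here $\sigma>0$.
- **(v′)** $|\det A|\ge d>0$.

The learner knows $k$, these bounds, and which case applies. It receives independent trajectories. Running time counts observations, real arithmetic operations, and evaluations of $T$ or of a supplied function. Throughout, $c$ is a sufficiently small absolute constant.

### 3.2 ESTIMATION

Let $\psi$ be a bounded function of $m$ observations. Its *profile* is the vector with entries $\bar\psi_i=E_{P_i^{\otimes m}}\psi$. Multiplying functions of disjoint sets of observations multiplies their profiles.

For a probability vector $w$ and $|\psi|\le1$, an *$m$-copy query to $w$ with tolerance $\tau$* returns $\sum_iw_i\bar\psi_i$ to within $\tau$. A *transition query* returns $\sum_{i,j}\pi_iA_{ij}\bar\psi_i\bar\phi_j$ to within $\tau$, where $|\psi|,|\phi|\le1$ and the two functions use $m$ observations in total. Both kinds of query can be answered from trajectories. All lemmas are proved in the Appendix.

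**Lemma 1.** *An $m$-copy query to $\pi$, or a transition query, can be answered with tolerance $\tau$ and failure probability $\beta$ at cost*

$$\exp\!\Big(O\Big(\frac m\sigma\log\frac{2m}{p\tau}\Big)\Big)\log\frac2\beta\ \text{ under (v)},\qquad \Big(\frac{2^k}{d}\Big)^{O(m)}\mathrm{poly}\Big(\frac1\tau\Big)\log\frac2\beta\ \text{ under (v′)},$$

*where an evaluation of the queried function counts as one step.*

Call $\psi_i$ a *selector* for state $i$ if its profile is entrywise within $c\varepsilon p$ of the indicator of $i$. Given selectors, queries to $\pi$ estimate $\pi_i$ and $\pi_iE_ig$ for any $|g|\le1$, and transition queries estimate $\pi_iA_{ij}$. Each estimate has error $O(c\varepsilon p)$. Dividing gives $E_ig$ and $A_{ij}$ to within $\varepsilon$. It therefore suffices to construct a selector for every state.

Each query uses fresh trajectories. By a union bound, we may assume from now on that all answers meet their tolerances.

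### 3.3 COMMENT ON LEARNING FROM ONE TRAJECTORY

Suppose the algorithm needs $M$ trajectories and the chain has mixing time $t_{\rm mix}$. Cut $M$ windows from one trajectory, leaving gaps of length $O(t_{\rm mix}\log M)$. Their joint law is within $0.01$ of that of independent trajectories. All our bounds thus hold for a single trajectory, with an extra factor $t_{\rm mix}$.

## 4 LEARNABILITY THEORY

We first show how to distinguish some pair of states within a weighted group. We then use this step in two ways to construct selectors, and finally specialize to Gaussians.

### 4.1 DEFINITIONS AND SPLITTING LEMMAS

**Definition 1.** A *test* is a function $g$ of one observation with $|g|\le1$. It *separates $i$ and $j$ by $\delta$* if $|E_ig-E_jg|\ge\delta$. The *members* of a probability vector $w$ are the states with $w_i>0$.

**Definition 2.** An algorithm *learns the model to accuracy $\varepsilon$ in time $t$* if the following holds with probability at least $0.9$, up to one relabelling of the states. In time $t$, it outputs $\pi$ and $A$ entrywise to within $\varepsilon$. Afterwards, given a state $i$ and a test $g$, it estimates $E_ig$ to within $\varepsilon$, with failure probability $\beta$, in time $t\log(2/\beta)$.

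We fix the quantities

$$\gamma=\frac{\Delta}{2\sqrt K},\quad \delta=\frac{\gamma^2}{2^{22}K},\quad J=\lceil3b\rceil,\quad \rho=\frac{16K(J+1)N}{p},\quad R=\frac{200\sqrt K\rho}{p\gamma}.$$

The margin $\delta$ does not depend on $N$, $k$ or $p$. The first lemma says that any group of states contains a pair whose difference is large compared with the noise of *every* state in the group.

**Lemma 2.** *For every set $U$ of at least two states, there is a linear function $f$ of $T$ such that $\mathrm{Var}_jf\le1$ for all $j\in U$, and $E_if-E_lf\ge\gamma$ for some $i,l\in U$.*

The next two lemmas turn this existence statement into an algorithm.

**Lemma 3.** *Using $JN^2$ one-copy queries to $w$ with tolerance $R^{-O(1)}$, one can compute a test $g_0$ and an invertible matrix $S$ such that, with $Y=ST$, at least one of the following holds:*

1. *$g_0$ separates two members by $1/(8K)$.*
2. *$E_i\|Y\|^2\le\rho$ for all members, and $\frac12I\preceq\sum_iw_iE_iYY^\top\preceq I$.*

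*If every member has weight at least $p$, the second statement holds.*

**Lemma 4.** *(a) Let $0<\eta\le p$ and $r=\lceil\log_2(R/\eta)\rceil$. Using $2r$-copy queries to $w$ with tolerance $R^{-O(r)}$, one can compute $q=k^{O(1)}\log(2/\beta)$ tests. If two members have weight at least $\eta$, then with probability at least $1-\beta$ one of these tests separates some two members by $\delta$.*

*(b) Suppose every member has weight at least $p$. Using two-copy queries with tolerance $R^{-O(1)}$, one can decide whether there is more than one member. If so, one can compute two tests, one of which separates some two members by $p^2\delta$.*

*Apart from answering the queries, the procedures and their tests take time $\mathrm{poly}(R,r,q)$ in (a) and $\mathrm{poly}(R)$ in (b).*

### 4.2 GENERAL RESULTS

**Theorem 1.** *Assume (i)–(v), and let $L=\log\frac{2NbK}{p\varepsilon\Delta}$. The model can be learned to accuracy $\varepsilon\in(0,1)$ in time*

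$$\exp\!\Big(O\Big(\frac{K^4L^4}{\sigma\Delta^4}\Big)\Big).$$

*Proof.* We grow a tree whose nodes are candidate selectors. Set

$$\eta=c^2\varepsilon p^3,\qquad \omega=\delta/9,\qquad s=\lceil2\log_2(2/p)\rceil .$$

We use Lemma 4(a) with $\beta=1/(100k(k+s))$. Then $r=O(L)$, and the required tolerance is $\tau=e^{-O(L^2)}$. Let $\zeta=\min(\eta,p\tau/100)$. All queries to $\pi$ have tolerance $\zeta$.

**Nodes.** A node is a list of at most $Q=kq+s$ constraints, each consisting of a test $g$ and an interval $I_g$. The node *accepts* $m$ observations if, for every constraint, the empirical mean $\hat g$ is within $\omega$ of $I_g$. Let $\alpha$ be the profile of the acceptance indicator, and let $W=\sum_i\pi_i\alpha_i$.

The *inner set* of the node consists of the states with $E_ig\in I_g$ for every constraint. The *outer set* consists of those with $E_ig$ within $2\omega$ of $I_g$ for every constraint. Take $m=\lceil2\omega^{-2}\log(2Q/\zeta)\rceil$. Hoeffding's inequality gives

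$$\alpha_i\ge1-\zeta\ \text{ on the inner set},\qquad \alpha_i\le\zeta\ \text{ outside the outer set}. \tag{1}$$

Discard any node whose estimate of $W$ is below $p/2$. For a remaining node, let $w_i$ be proportional to $\pi_i\alpha_i$ on the outer set, and zero elsewhere. To query $w$, multiply the queried function by the acceptance indicator on $m$ further observations, query $\pi$, and divide by the estimate of $W$. By (1), the error is at most $8\zeta/p\le\tau$. We can thus run Lemma 4(a) at the node.

**Children.** For each resulting test $g$, estimate $\Pr(\hat g>t\mid\text{accept})$ to within $0.1$, for all $t\in\omega\mathbb Z\cap[-2,2]$. Probabilities here refer to $\sum_i\pi_iP_i^{\otimes m}$. Let $t_g$ be the smallest grid point whose estimate is at most $1/2$. Then

$$\Pr(\hat g>t_g\mid\text{accept})\le0.6,\qquad \Pr(\hat g\le t_g-\omega\mid\text{accept})\le0.6. \tag{2}$$

The *central child* adds the constraints $[t_g-2\omega,t_g+2\omega]$ for all $q$ tests. For each test there are also two *side children*, which add only the constraint $[t_g+2\omega,\infty)$ or only $(-\infty,t_g-2\omega]$. The construction has four properties.

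- Passing to a child increases neither $W$ nor the outer set.
- Every state in the inner set of the parent lies in the inner set of some child.
- By (2), a side step multiplies $W$ by at most $0.6$.
- If a test separates two members by $\delta>8\omega$, the central step removes at least one of them from the outer set.

Starting from the empty list, explore all paths with at most $k$ central steps and $s$ side steps. There are $(2kq)^{O(s)}=e^{O(L^2)}$ nodes.

**Every state is isolated.** Fix a state $i$, and follow children that keep $i$ in the inner set. By (1), these nodes are not discarded, and they have $W\ge p/2$ and $w_i\ge p/2\ge\eta$. Stop when no other member has weight at least $\eta$.

Until then, Lemma 4(a) applies. If it succeeds each time, the path takes fewer than $k$ central steps and fewer than $s$ side steps, so it stops inside the explored tree. With probability at least $0.99$, this happens for all $i$. At the stopping node,

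$$\|\alpha-\mathbf 1_{\{i\}}\|_{L^1(\pi)}\le\zeta+k\eta\le\xi:=2k\eta. \tag{3}$$

**Recognizing the selectors.** For all nodes $u,v$, estimate $W_v$ and $G_{uv}=\sum_i\pi_i\alpha^u_i\alpha^v_i$ to within $\xi$. Keep the nodes with $\hat W_v-\hat G_{vv}\le3\xi$. These include all nodes that satisfy (3).

A kept node has $\sum_i\pi_i\alpha^v_i(1-\alpha^v_i)\le5\xi$. Its profile is therefore within $10\xi$, in $L^1(\pi)$, of the indicator of a set $U_v$. This set is nonempty because $W_v\ge p/3$. Moreover,

$$\big|\hat W_u-\hat G_{uv}-\pi(U_u\setminus U_v)\big|\le32\xi<p/2,$$

so we can decide whether $U_u\subseteq U_v$. All singletons occur, so they are exactly the minimal sets. Choose one node for each. Its entrywise error is at most $10\xi/p\le c\varepsilon p$, so it is a selector.

Every query uses $O(m+r)=O(K^4L^2/\Delta^4)$ copies and has tolerance $e^{-O(L^2)}$. Lemma 1 gives the stated time. ∎

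The number of copies in this proof grows with the dimension. To obtain a fixed polynomial in $N$, we replace thresholds by interpolating polynomials, which need only $4k$ copies.

**Theorem 2.** *Assume (i)–(iv) and (v′). The model can be learned to accuracy $\varepsilon\in(0,1)$ in time*

$$k^{O(k^2)}\Big(\frac{K}{pd\Delta}\Big)^{O(k)}\mathrm{poly}(N,b,1/\varepsilon),$$

*where the degree of the polynomial is an absolute constant.*

*Proof.* We maintain a list of at most $Q=2k^3$ tests, initially empty. A pair of states is *resolved* if a listed test separates it by $p^2\delta$. Each round constructs a partition of the states in which no part contains a resolved pair. Set

$$\delta_1=\frac{p^2\delta}{100Qk^4},\qquad\delta_2=\frac{\sqrt p\,\delta_1}{8k},\qquad B=\Big(\frac4{\delta_2}\Big)^k,\qquad \zeta=c^2\min(\varepsilon p,\,p\tau,\,\delta_1),$$

where $\tau$ is the tolerance in Lemma 4(b).

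**One combined test.** Let $g=Q^{-1}\sum_ju_jg_j$, where the $g_j$ are the listed tests and the $u_j$ are fresh independent uniform variables on $[-1,1]$. Put $a_i=E_ig$. For a resolved pair $i,l$, condition on all coefficients except that of a separating test. This shows that $|a_i-a_l|<\delta_1$ with probability at most $1/(100k^4)$. With probability at least $0.99$, this happens for no pair in any of $k^2$ rounds.

For a polynomial $h$ in a variable $a$, let $\mathcal M[h]=\sum_i\pi_ih(a_i)$. The moment $\mathcal M[a^j]$ is a $j$-copy query. Estimate the moments for $j\le4k$ to within $\zeta^2p/(8(2kB)^4)$, and let $\hat{\mathcal M}$ be the resulting linear functional.

We look for polynomials $h_1,\dots,h_k$ of degree less than $k$, with coefficients in $[-B,B]$, and for centres $z_1,\dots,z_k\in[-1,1]$, such that

$$\sum_jh_j=1,\qquad\hat{\mathcal M}[h_j^2(1-h_j)^2]\le\frac{\zeta^2p}8,\qquad\hat{\mathcal M}[h_j^2(a-z_j)^2]\le\frac{p\delta_1^2}{32}. \tag{4}$$

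On the polynomials in (4), $\hat{\mathcal M}$ and $\mathcal M$ differ by at most $\zeta^2p/8\le p\delta_1^2/64$.

**The system is feasible.** Sort the distinct values $a_i$, and cut at every gap of length at least $\delta_2$. Each cluster has diameter at most $\sqrt p\,\delta_1/8$. Let $h_j$ interpolate the indicator of the $j$th cluster, and let $z_j$ be a point of that cluster. Set any unused $h_j$ to zero. These choices satisfy (4).

To bound the coefficients, consider divided differences of positive order on consecutive values. They vanish within a cluster, and otherwise have a denominator of at least $\delta_2$. By induction, those of order $l$ are at most $(2/\delta_2)^l$ in absolute value. Newton's interpolation formula then bounds the coefficients by $B$.

A bounded feasible system of $M$ polynomial constraints of constant degree in $V$ unknowns can be solved to precision $2^{-t}$ in $M^{O(V)}\mathrm{poly}(t)$ operations (Renegar, 1992). Here $M,V=O(k^2)$. We choose the precision so that each $h_j(a_i)$ changes by at most $\zeta$.

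**Every solution gives a partition.** The second condition in (4) implies $|h_j(a_i)(1-h_j(a_i))|\le\zeta/2$. Hence each $h_j(a_i)$ is within $\zeta$ of $0$ or $1$. Since the polynomials sum to one, each state has exactly one $j$ with $h_j(a_i)$ near $1$. For that $j$, the third condition gives $|a_i-z_j|\le\delta_1/\sqrt8$. Thus no part contains a resolved pair.

**Progress.** Write $h_j=\sum_lh_{jl}a^l$. The vector $(h_j(a_i))_i$ is the profile of $\sum_lh_{jl}\,g(x_1)\cdots g(x_l)$, a function bounded by $kB$. We can therefore recognize the nonempty parts. We can also query $\pi$ conditioned on each part, with tolerance $O(\zeta/p)\le\tau$.

Apply Lemma 4(b) to every nonempty part. If all are singletons, these functions are the required selectors. Otherwise add the returned tests to the list, which resolves a new pair. There are thus at most $k^2$ rounds.

All queries use at most $4k$ copies and have tolerance $(\zeta p/B)^{O(1)}$. Lemma 1 completes the proof. ∎

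#### 4.2.1 Comments on the assumptions

Assumption (ii) is only pairwise. The emission densities may be exponentially close to linearly dependent. Assumption (iv) allows exponentially large condition numbers, since the running times depend on the logarithmic scale $b$.

Under any log-concave distribution, polynomials of degree $D$ satisfy $\|f\|_4\le C^D\|f\|_2$ for an absolute constant $C$ (Carbery and Wright, 2001). Assumption (iii) therefore holds with constant $K$ for log-concave families whose statistics are polynomials of bounded degree. An example is the family of Gaussians truncated to a common unknown convex set.

Some condition on the dynamics is needed, at least for statistical query algorithms. Take a hard mixture from Section 2.1, with weight vector $\pi$. For $A=\mathbf 1\pi^\top$, learning the HMM is exactly that hard problem. For $A=(I+\mathbf 1\pi^\top)/2$, each observation has the same marginal law, but Theorem 2 applies.

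### 4.3 LEARNABILITY WITH GAUSSIAN EMISSIONS

For Gaussians, assumption (iii) is automatic and the emissions can be output explicitly. The next two theorems are proved in the Appendix.

**Theorem 3.** *Let $P_i=\mathcal N(m_i,\Sigma_i)$ on $\mathbb R^n$, with $\|m_i\|\le e^{b_0}$ and $e^{-b_0}I\preceq\Sigma_i\preceq e^{b_0}I$, where $b_0\ge1$. Assume (i) and (ii). With probability at least $0.8$, and up to relabelling, one can recover $A$ entrywise and each $P_i$ in total variation to within $\varepsilon$, in time*

$$\exp\!\Big(O\Big(\frac1{\sigma\Delta^4}\log^4\frac{2nb_0}{p\varepsilon\Delta}\Big)\Big)\quad\text{under (v)},$$

$$k^{O(k^2)}(pd\Delta)^{-O(k)}\,\mathrm{poly}(n,b_0,1/\varepsilon)\quad\text{under (v′)}.$$

The first bound has a power of $1/\Delta$ in its exponent. Some such power is necessary, regardless of computation.

**Theorem 4.** *For every $k\ge 2$, there are two Gaussian HMMs on $\mathbb R$ that satisfy (i), (ii) and (v) with $p=1/k$, $\sigma=1/2$ and $\Delta=\Theta(k^{-2})$, and have the following property. Any procedure that recovers the emissions to within $\Delta/3$, with probability $2/3$ under both models, needs $\exp(\Omega(\Delta^{-1/2}))$ observations.*

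## 5 CONCLUSION

Gaussian HMMs with invertible transitions and separated emissions can be learned in a fixed polynomial time in the dimension, in contrast with Gaussian mixtures. For persistent or well-conditioned reversible chains with constant separation, the dependence on the number of states can be made quasi-polynomial. These are complexity results, and their constants are far from practical. We do not know whether Theorem 1 can be improved to polynomial time, or extended to all transition matrices whose smallest singular value is bounded below.

## APPENDIX: PROOFS

### Proof for Lemma 1

For gaps $j_1,\dots,j_{m-1}\ge0$, define

$$F(j_1,\dots,j_{m-1})=\sum_{i_1,\dots,i_m}\pi_{i_1}\prod_{t=1}^{m-1}(A^{j_t})_{i_ti_{t+1}}\;E_{P_{i_1}\otimes\cdots\otimes P_{i_m}}\psi .$$

When all gaps are positive, this is the mean of $\psi$ on observations spaced by those gaps. A query to $\pi$ asks for $F(0,\dots,0)$. A transition query is handled in the same way, with one gap held at $1$.

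*Under (v).* Write $1-(1-z)^\ell=\sum_{j\ge1}a_jz^j$. In the reversible case use $1-(1-z^2)^\ell$ instead. In both cases $\Lambda:=\sum_j|a_j|\le2^\ell$. In the maximum absolute row sum norm,

$$\Big\|\sum_ja_jA^j-I\Big\|\le\xi:=p^{-1/2}(1-\sigma)^\ell .$$

In the first case, this follows from $\|I-A\|\le1-\sigma$. In the second, $I-A^2$ has norm at most $1-\sigma$ on $L^2(\pi)$, and changing norms costs a factor $p^{-1/2}$. Choose $\ell=O(\sigma^{-1}\log(2m/p\tau))$ so that $\xi\le\tau/(4m)$.

Draw the gaps independently, with probabilities $|a_j|/\Lambda$. Multiply the observed value of $\psi$ by $\Lambda^{m-1}\prod_t\mathrm{sign}(a_{j_t})$. The mean of this variable is $F$ with each $A^{j_t}$ replaced by $\sum_ja_jA^j$. Expanding each factor around $I$ bounds the bias by $(1+\xi)^{m-1}-1\le\tau/2$. Hoeffding's inequality gives the claim.

*Under (v′).* The coefficients of the characteristic polynomial of $A$ have absolute sum at most $2^k$, and its constant term has modulus at least $d$. By the Cayley–Hamilton theorem,

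$$I=\sum_{j=1}^ka^*_jA^j,\qquad\|a^*\|_1\le\Lambda:=2^k/d.$$

Let $f$ be $F$ as a function of one gap, with the others fixed. Then $f(t)=\sum_ja_j^*f(t+j)$ for all $t\ge0$. The vector $a^*$ is unknown, but we need not recover it.

Suppose $\hat f$ is within $\xi$ of $f$ on $\{1,\dots,2k\}$. By linear programming, find any $a$ with $\|a\|_1\le\Lambda$ and

$$\Big|\hat f(t)-\sum_{j=1}^ka_j\hat f(t+j)\Big|\le(1+\Lambda)\xi,\qquad t=1,\dots,k.$$

The vector $a^*$ is feasible. The residual $f(t)-\sum_ja_jf(t+j)$ has modulus at most $2(1+\Lambda)\xi$ for $1\le t\le k$. It also obeys the recurrence with coefficients $a^*$, so its modulus at $t=0$ is at most $2\Lambda(1+\Lambda)\xi$. Hence $\sum_ja_j\hat f(j)$ is within $5\Lambda^2\xi$ of $f(0)$.

Now estimate $F$ on $\{1,\dots,2k\}^{m-1}$ to within $\tau(5\Lambda^2)^{-m}$, and extrapolate the gaps to zero one at a time. ∎

### Proof for Lemma 2

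The function $f_{ij}=\log(dP_i/dP_j)$ is linear in $T$, because the base measure cancels. Let

$$M=\max_{i,j,l\in U}(\mathrm{Var}_lf_{ij})^{1/2}>0 .$$

Since $f_{ij}=f_{il}-f_{jl}$, there are distinct $i,l\in U$ with $a:=(\mathrm{Var}_lf_{il})^{1/2}\ge M/2$.

Let $v(t)$ be the variance of $f_{il}$ at the parameter $(1-t)\theta_l+t\theta_i$. Its derivative is the third central moment. By (iii) and Cauchy–Schwarz, $|v'|\le\sqrt K\,v^{3/2}$. Thus $v(t)^{-1/2}\le1/a+t\sqrt K/2$, and

$$D:=E_if_{il}-E_lf_{il}=\int_0^1v(t)\,dt\ge\frac{a^2}{1+a\sqrt K/2}.$$

The quantity $D$ is also the symmetrized Kullback–Leibler divergence, so Pinsker's inequality gives $D\ge4\Delta^2$.

Use the first bound if $a\ge2\Delta$, and the second otherwise. In both cases $D/a\ge\Delta/\sqrt K$. Hence $f=f_{il}/M$ has the required properties. ∎

### Proof for Lemma 3

For any $Y=ST$, assumption (iii) and Minkowski's inequality give $E_i\|Y\|^4\le K(E_i\|Y\|^2)^2$. Put $\tilde Y=Y\mathbf 1\{\|Y\|\le R\}$. If $E_i\|Y\|^2\le\rho$, then

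$$0\preceq E_iYY^\top-E_i\tilde Y\tilde Y^\top\preceq\frac{K\rho^2}{R^2}I\preceq\frac I{64},\qquad\|E_iY-E_i\tilde Y\|\le\frac\rho R\le\frac{p\gamma}{200}. \tag{5}$$

Start with $S_0=e^{-b/2}I$. In round $t$, with $Y=S_tT$, compute a symmetric estimate $\hat C$ of $\sum_iw_iE_i\tilde Y\tilde Y^\top$ with operator error at most $1/64$. Set

$$H=\hat C+I/32,\qquad S_{t+1}=H^{-1/2}S_t .$$

Return $S=S_J$ and $g_0=\mathbf 1\{\|S_tT\|^2>\rho/2\text{ for some }0\le t\le J\}$.

Any state with $w_i\ge p$ satisfies $E_iYY^\top\preceq I/p$ in every round. This holds initially by (iv). If it holds in one round, then (5) applies and gives $w_iE_iYY^\top\preceq H$, so it holds in the next. Such a state exists because $k\le1/p$. For it, Markov's inequality gives $E_ig_0\le1/(8K)$.

Suppose some member $j$ has $E_j\|S_tT\|^2>\rho$ for some $t$. The Paley–Zygmund inequality gives $E_jg_0\ge1/(4K)$, so the first statement holds. This case cannot occur when all members have weight at least $p$.

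Otherwise, (5) applies to all members in all rounds. The matrix $C=\sum_iw_iE_iYY^\top$ then satisfies

$$C\preceq H\preceq C+\tfrac3{64}I.$$

After the update, $C\preceq I$. If its smallest eigenvalue was $\lambda$, it becomes at least $\lambda/(\lambda+3/64)\ge\min(2\lambda,1/2)$. Initially $\lambda\ge e^{-2b}$, so the second statement holds after $J$ rounds. ∎

### Proof for Lemma 4

Run Lemma 3. In part (a), include $g_0$ among the tests. We may then assume the second statement of Lemma 3 in both parts. Let $\mu_i=E_i\tilde Y$.

**Step 1: two means are far apart.** In (a), let $U=\{i:w_i\ge2^{-r}\}$, which has at least two elements. In (b), let $U$ be the set of members, and suppose it has at least two elements. The members outside $U$ contribute at most $k2^{-r}\rho\le1/4$ to the second moment. Hence $\sum_{i\in U}w_iE_iYY^\top\succeq I/4$.

Take $f$ from Lemma 2, and shift it so that $\min_{i\in U}E_if=0$. Let $G=\max_{i\in U}E_if\ge\gamma$. Writing $f=\langle u,Y\rangle$, we have

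$$\|u\|^2/4\le\sum_{i\in U}w_iE_if^2\le1+G^2.$$

So two states of $U$ have means of $Y$ at distance at least $G/(2\sqrt{1+G^2})\ge\gamma/3$. By (5),

$$\|\mu_i-\mu_l\|\ge\gamma/4\quad\text{for some }i,l\in U. \tag{6}$$

**Step 2: a direction gives two tests.** Let $f=\langle u,Y\rangle$ with $\|u\|=1$. Suppose the means of $f$ under two members differ by at least $2\kappa$, where $\kappa\le1$. Some member $j$ has $E_jf^2\le1$, and then some member $i$ has $|E_if-E_jf|\ge\kappa$.

If $E_if^2>16K$, the test $\mathbf 1\{f^2>8K\}$ separates $i$ and $j$ by $1/(8K)$, by the Paley–Zygmund and Markov inequalities. Otherwise, clipping $f$ at $\pm64K/\kappa$ changes each of the two means by at most $\kappa/4$. The clipped function, rescaled to $[-1,1]$, then separates $i$ and $j$ by $\kappa^2/(128K)$.

It remains to find a direction with $\kappa=\gamma/160$ in (a), and with $\kappa=p\gamma/160$ in (b).

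**Step 3: the direction in (b).** Using two-copy queries, estimate

$$\sum_{i,l}w_iw_l(\mu_i-\mu_l)(\mu_i-\mu_l)^\top$$

to operator error $p^2\gamma^2/64$. This matrix is zero if there is one member. Otherwise its top eigenvalue is at least $p^2\gamma^2/16$, by (6). The estimate thus decides between the two cases.

In the second case, the true quadratic form is at least $p^2\gamma^2/32$ at a top unit eigenvector $u$ of the estimate. Some pair of members therefore has $|\langle u,\mu_i-\mu_l\rangle|\ge p\gamma/6$. By (5), this suffices.

**Step 4: the direction in (a).** Define

$$v_{il}=(w_iw_l)^{1/(2r)}(\mu_i-\mu_l),\qquad\Phi(z)=\sum_{i,l}\langle z,v_{il}\rangle^{2r},\qquad F=\Phi^{1/(2r)}.$$

Write the longest of the vectors $v_{il}$ as $Dv$, with $\|v\|=1$. By (6), $D\ge\gamma/8$. The function $F$ is a seminorm. Since $k^{1/r}\le2$, it satisfies $F(z)\le2\max_{i,l}|\langle z,v_{il}\rangle|$, and so $\|\nabla F\|\le2D$.

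Draw a standard Gaussian vector $z=z_\perp+tv$, with $z_\perp\perp v$. Let $s_0=\sqrt{2\log(2k^2)}$. The Gaussian maximal inequality gives $EF(z_\perp)\le2Ds_0$. With probability at least $1/4$,

$$F(z_\perp)\le4Ds_0\quad\text{and}\quad\|z_\perp\|^2\le4N .$$

Independently, $t\in[8s_0,8s_0+1]$ with probability $k^{-O(1)}$. On these events $F(z)\ge tD$, and convexity gives

$$\langle\nabla F(z),v\rangle\ge\frac{F(z)-F(z_\perp)}t\ge\frac D2 .$$

The vector $\nabla\Phi(z)=2rF(z)^{2r-1}\nabla F(z)$ therefore has norm at least $(\gamma/8)^{2r}$. Its direction has inner product at least $1/4$ with $v$.

By the binomial theorem, $\nabla\Phi(z)$ is a bilinear expression in the quantities $\sum_iw_i\langle z,\mu_i\rangle^j$ and $\sum_iw_i\langle z,\mu_i\rangle^j\mu_i$, for $j<2r$. Each coordinate of these is the mean of a function of at most $2r$ copies, bounded by $R^{O(r)}$ on the events above. Tolerance $R^{-O(r)}$ thus yields a unit vector $u$ with $\langle u,v\rangle\ge1/5$.

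For the pair of members that defines $v$, we get $\langle u,\mu_i-\mu_l\rangle\ge D/5\ge\gamma/40$. By (5), their means of $\langle u,Y\rangle$ differ by at least $\gamma/80$, as required. Repeating with $k^{O(1)}\log(2/\beta)$ independent vectors $z$ completes the proof. ∎

### Proof for Theorem 3

Let $T$ list the monomials of degree at most two, so that $N=O(n^2)$. The Gaussian natural parameters form an open convex set. Gaussian hypercontractivity gives $\|f\|_4\le3\|f\|_2$ for quadratic polynomials (Janson, 1997), so (iii) holds with $K=81$.

Under the standard Gaussian, $ETT^\top$ and its inverse have norm polynomial in $n$. The substitution $x\mapsto m_i+\Sigma_i^{1/2}x$ and its inverse act on coefficient vectors with norm $(ne^{b_0})^{O(1)}$. Hence (iv) holds with $b=O(b_0+\log n)$.

Apply Theorem 1 or Theorem 2 with accuracy $(\varepsilon/R)^{C}$, for a large absolute constant $C$. This provides one-copy queries to each individual state.

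The proof of Lemma 3 applies equally to the subvector $T'=(1,x)$. For a single state it gives $Y=ST'$ with $I/2\preceq EYY^\top\preceq I$. By truncating at radius $\mathrm{poly}(n/\varepsilon)$ as in (5), estimate this matrix to operator error $\xi=c\varepsilon/\sqrt n$. Undoing $S$ gives an estimate of $M=ET'T'^\top$ with

$$(1-2\xi)M\preceq\hat M\preceq(1+2\xi)M.$$

Divide $\hat M$ by its top-left entry, and output the Gaussian with that moment matrix. This rule and the displayed bound are preserved by affine changes of $x$, so we may assume $M=I$. The mean and covariance then have errors $O(\xi)$ in Euclidean and operator norm. The Kullback–Leibler divergence is $O(n\xi^2)$, and Pinsker's inequality bounds the total variation distance by $\varepsilon$. ∎

### Proof for Theorem 4

We use moment matching, as is standard in lower bounds for mixtures. In both models, let $A=\frac34I+\frac1{4k}\mathbf 1\mathbf 1^\top$, and let all variances be one.

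Let $C_k$ be the Chebyshev polynomial of degree $k$. The means are $y/3$, where $y$ ranges over the $k$ roots of $C_k=\frac12$ in the first model and of $C_k=-\frac12$ in the second. All $2k$ roots are distinct numbers of the form $\cos(j\pi/3k)$. The $2k$ emissions are therefore pairwise separated by some $\Delta=\Theta(k^{-2})$, and accuracy $\Delta/3$ distinguishes the two models.

The two polynomial equations differ only in their constant terms. By Newton's identities, the two sets of means have equal moments of every order below $k$.

At each step, the chain redraws its state uniformly with probability $1/4$. The redraws cut a trajectory into independent blocks, and a block is longer than $k$ with probability $(3/4)^k$. For a block of length $\ell\le k$, the density relative to $\mathcal N(0,I_\ell)$ is

$$\sum_{j\ge0}\frac{\ell^{j/2}\,E[\mu^j]}{j!}\,\mathrm{He}_j\Big(\ell^{-1/2}\sum_tx_t\Big),$$

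where $\mu$ is uniform on the means and $\mathrm{He}_j$ is the Hermite polynomial. The squared $L^2$ distance between the two such densities is at most

$$4\sum_{j\ge k}\frac{(k/9)^j}{j!}\le4\sum_{j\ge k}(e/9)^j=e^{-\Omega(k)}.$$

Corresponding blocks can thus be coupled to agree except with probability $e^{-\Omega(k)}$. A procedure that reads $M$ observations sees at most $M$ blocks. Distinguishing the models therefore requires $M\ge e^{\Omega(k)}=\exp(\Omega(\Delta^{-1/2}))$. ∎
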